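# Short Proofs of the Regularization Thresholds for Finding Exemplars from Pairwise Dissimilarities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convex program of Elhamifar, Sapiro and Vidal for selecting representatives from pairwise dissimilarities. Their clustering theorem says that, for separated clusters and a regularization parameter up to an explicit threshold, points choose representatives only from their own cluster. We prove it by moving a single entry of the assignment matrix to the diagonal. The conclusion holds for every solution, with one exception: for the $\ell_\infty$ penalty, exactly at the threshold and in the presence of a one-point cluster, it holds for some solution and can fail for others. We also revisit their threshold for selecting a single representative, assuming that the smallest total dissimilarity is attained at one point only. For the $\ell_2$ penalty, we derive it from the Cauchy–Schwarz inequality, with uniqueness strictly above the threshold. For the $\ell_\infty$ penalty, the published statement is false, already for five points on a line. We prove a corrected threshold and show that it is attained.

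## 1 Introduction

A dataset can often be summarized by a few of its own points, called *representatives* or *exemplars*. Elhamifar, Sapiro and Vidal [1] select such points with a convex program that balances an encoding cost against a row-sparsity penalty with weight $\lambda$. Their analysis has two parts. For large $\lambda$, one point is claimed to represent the whole dataset [1, Theorem 1]. For separated clusters and small $\lambda$, no point is represented from outside its cluster [1, Theorem 2]. We regard the clustering guarantee as the main theorem, but we treat both parts.

Earlier arguments for such guarantees fall into two groups. The first group uses dual variables. Nellore and Ward [3] report that the guarantee of [1] is derived from the Karush–Kuhn–Tucker conditions, and they construct dual certificates for the related $k$-medoids relaxation. With the $\ell_\infty$ penalty, the program is the linear relaxation of uncapacitated facility location, whose dual is classical [4]. The second group modifies a primal solution. The closest work to ours is the extension of [1] to separate source and target sets by Elhamifar, Sapiro and Sastry [2]. As we recall it, their clustering proof arranges the solution in blocks and transfers the mass of off-diagonal blocks to cluster medoids. We therefore do not claim the idea of transferring mass. We could not consult the original proofs of [1] and [2], so our comparison rests on [3] and on this recollection. None of our proofs depends on these works.

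In this paper, we reduce the clustering proof to a change in two entries of one column. The argument needs no multipliers, subgradients, block decomposition or medoids, and it reaches the published threshold. For the single-representative result with the $\ell_2$ penalty, we apply the Cauchy–Schwarz inequality once to each row. This is weak duality written out directly, with the multiplier spread evenly over the points as in [3]. The $\ell_\infty$ half of [1, Theorem 1] cannot be proved, because it is false. We give a counterexample and show that the statement becomes true when the maximum in its threshold is replaced by a sum. We know of no earlier correction.

## 2 Problem Statement

Let $\boldsymbol D=(d_{ij})$ be a nonnegative $N\times N$ matrix, $N\ge2$, where $d_{ij}$ is the cost of representing point $j$ by point $i$. We assume neither symmetry, nor the triangle inequality, nor a zero diagonal. Write $\boldsymbol d_i$ and $\boldsymbol z_i$ for the $i$-th rows of $\boldsymbol D$ and $\boldsymbol Z$, viewed as column vectors. For $\lambda>0$ and $q\in\{2,\infty\}$, the program of [1] is

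$$
\min\; F(\boldsymbol Z)\triangleq\sum_{i=1}^N\big(\boldsymbol d_i^\top\boldsymbol z_i+\lambda\|\boldsymbol z_i\|_q\big)
\quad\text{s.t.}\quad \boldsymbol Z\ge\boldsymbol 0,\;\; \boldsymbol 1^\top\boldsymbol Z=\boldsymbol 1^\top. \tag{1}
$$

We call $\sum_i\boldsymbol d_i^\top\boldsymbol z_i$ the *encoding cost*. Point $i$ *represents* point $j$ when $z_{ij}>0$, so the representatives are the indices of the nonzero rows. We write $\boldsymbol e_i$ for the $i$-th standard basis vector and $x_+$ for $\max\{x,0\}$.

**Remark 1** A solution of (1) exists by compactness, but it need not be unique. Where [1] speaks of "the solution", we specify whether a conclusion holds for some solution or for all of them.

## 3 Theoretical Analysis

We begin with large $\lambda$. Assume, for the next theorem only, that $\boldsymbol 1^\top\boldsymbol d_i$ has a unique minimizer $\ell$, so that the denominators below are positive. With $\boldsymbol\delta_i\triangleq\boldsymbol d_i-\boldsymbol d_\ell$, the thresholds of [1] are

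$$
\lambda_{\max,2}\triangleq\max_{i\ne\ell}\frac{\sqrt N}{2}\,\frac{\|\boldsymbol\delta_i\|_2^2}{\boldsymbol 1^\top\boldsymbol\delta_i},
\qquad
\lambda_{\max,\infty}\triangleq\max_{i\neq\ell}\frac{\|\boldsymbol\delta_i\|_1}{2}. \tag{2}
$$

The second does not guarantee a single representative (Section 4.1). We keep the first and replace the second, setting

$$
\Lambda_2\triangleq\lambda_{\max,2},\qquad \Lambda_\infty\triangleq\sum_{i,j}(d_{\ell j}-d_{ij})_+ . \tag{3}
$$

**Theorem 1** *Let $q\in\{2,\infty\}$ and let $\ell$ be the unique minimizer of $\boldsymbol 1^\top\boldsymbol d_i$. If $\lambda\ge\Lambda_q$, then $\boldsymbol e_\ell\boldsymbol 1^\top$ solves (1). If $\lambda>\Lambda_q$, it is the only solution.*

*Proof.* The columns of a feasible $\boldsymbol Z$ sum to one, so

$$
F(\boldsymbol Z)-F(\boldsymbol e_\ell\boldsymbol 1^\top)=\sum_i\big(\boldsymbol\delta_i^\top\boldsymbol z_i+\lambda\|\boldsymbol z_i\|_q\big)-\lambda\|\boldsymbol 1\|_q. \tag{4}
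$$

*Case $q=2$.* Put $\mu=\lambda/\sqrt N$. Expanding the square shows that $\lambda\ge\Lambda_2$ is equivalent to $\|\mu\boldsymbol 1-\boldsymbol\delta_i\|_2\le\lambda$ for all $i$. By Cauchy–Schwarz,

$$
\boldsymbol\delta_i^\top\boldsymbol z_i+\lambda\|\boldsymbol z_i\|_2\ \ge\ \mu\,\boldsymbol 1^\top\boldsymbol z_i .
$$

The right-hand sides sum to $\mu N=\lambda\|\boldsymbol 1\|_2$, so (4) is nonnegative. If $\lambda>\Lambda_2$, the inequality is strict for every nonzero row $i\ne\ell$, which gives uniqueness.

*Case $q=\infty$.* Put $g=\sum_k\|\boldsymbol z_k\|_\infty-1$ and $m_i=\min_j z_{ij}$. For all $i,j$,

$$
g=\sum_k\big(\|\boldsymbol z_k\|_\infty-z_{kj}\big)\ge\|\boldsymbol z_i\|_\infty-z_{ij}.
$$

Thus the entries of row $i$ lie in $[m_i,m_i+g]$, and $\boldsymbol\delta_i^\top\boldsymbol z_i\ge m_i\boldsymbol 1^\top\boldsymbol\delta_i-g\sum_j(d_{\ell j}-d_{ij})_+$. Hence (4) is at least

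$$
(\lambda-\Lambda_\infty)\,g+\sum_{i\neq\ell} m_i\,\boldsymbol 1^\top\boldsymbol\delta_i\ \ge\ 0 .
$$

If $\lambda>\Lambda_\infty$, equality forces $g=0$ and $m_i=0$ for all $i\ne\ell$, so these rows vanish. ∎

For $i\ne\ell$, the negative entries of $\boldsymbol\delta_i$ carry less than half of its $\ell_1$-norm, since $\boldsymbol 1^\top\boldsymbol\delta_i>0$. Therefore

$$
\Lambda_\infty<\sum_{i\ne\ell}\frac{\|\boldsymbol\delta_i\|_1}{2}\le(N-1)\,\lambda_{\max,\infty}. \tag{5}
$$

So replacing the maximum by a sum repairs the published $\ell_\infty$ threshold, including uniqueness at the endpoint.

We now turn to the main theorem. The following definition is equivalent to that of [1].

**Definition 1** *Given a partition of the points into at least two sets, let $\mathcal C(j)$ be the set containing $j$, and let*

$$
\lambda_c\triangleq\min_j\Big(\min_{i\notin\mathcal C(j)}d_{ij}-\max_{k\in\mathcal C(j)}d_{kj}\Big). \tag{6}
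$$

*The sets are called clusters if $\lambda_c>0$. A feasible $\boldsymbol Z$ is called clustered if $z_{ij}=0$ whenever $i\notin\mathcal C(j)$.*

In a clustered matrix, each point is represented only from its own cluster. Since the columns sum to one, each cluster then contains a representative.

**Theorem 2** *Suppose that the points are partitioned into clusters, $q\in\{2,\infty\}$ and $0<\lambda\le\lambda_c$. Then (1) has a clustered solution. If $q=2$ or $\lambda<\lambda_c$, every solution is clustered.*

*Proof.* Suppose that a solution has $t\triangleq z_{ij}>0$ with $i\notin\mathcal C(j)$. Set $z_{ij}$ to zero and add $t$ to $z_{jj}$, which preserves feasibility. The encoding cost falls by $t(d_{ij}-d_{jj})\ge t\lambda_c$. The norm of row $j$ rises by at most $t$. The norm of row $i$ does not rise, and it strictly falls if $q=2$. Hence $F$ changes by at most $t(\lambda-\lambda_c)\le0$. If $q=2$ or $\lambda<\lambda_c$, the change is negative, a contradiction. Otherwise we have a solution with one fewer nonzero entry between clusters, and repeating the move gives a clustered solution. ∎

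**Remark 2** The mass can equally be moved to any other row $k$. Thus, without any assumption of clusters, every solution satisfies

$$
z_{ij}>0\quad\Longrightarrow\quad d_{ij}\le\lambda+\min_k d_{kj}.
$$

In words, no point uses a representative that is worse than its best one by more than $\lambda$.

Theorem 2 leaves room for additional, unclustered solutions when $q=\infty$ and $\lambda=\lambda_c$. These can occur (Section 4.2), but only if some cluster is a single point.

**Proposition 1** *If $q=\infty$, $\lambda=\lambda_c$ and every cluster has at least two points, then every solution of (1) is clustered.*

*Proof.* Suppose that a solution has $z_{ij}>0$ with $i\notin\mathcal C\triangleq\mathcal C(j)$. Then $z_{kj}=\|\boldsymbol z_k\|_\infty$ for all $k\in\mathcal C$. Otherwise, moving a small amount from $z_{ij}$ to $z_{kj}$ would lower the encoding cost without raising any norm.

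Choose $j'\in\mathcal C\setminus\{j\}$. We get $\sum_{k\in\mathcal C}z_{kj'}\le\sum_{k\in\mathcal C}z_{kj}<1$, so $z_{i'j'}>0$ for some $i'\notin\mathcal C$. Move $t=\min\{z_{ij},z_{i'j'}\}$ from $z_{ij}$ to $z_{jj}$, and also from $z_{i'j'}$ to $z_{jj'}$. The penalty rises by at most $\lambda_c t$, while the encoding cost falls by at least $2\lambda_c t$, a contradiction. ∎

**Remark 3** The coarser threshold in [1, Theorem 2] is $\lambda_c'=A-B$. Here $A$ is the smallest dissimilarity between clusters, and $B$ is the largest between distinct points of one cluster. If $d_{jj}\le B$ for all $j$, as with a zero diagonal, then every term of (6) is at least $A-B$. Hence $\lambda_c'\le\lambda_c$, and Theorem 2 covers $\lambda\le\lambda_c'$. Some condition on the diagonal is needed here (Section 4.2).

Taking each point as its own cluster in Theorem 2 gives the threshold for small $\lambda$ in [1, Corollary 1], since the only clustered matrix is then the identity.

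**Corollary 1** *Let $0<\lambda\le\lambda_{\min}\triangleq\min_j(\min_{i\ne j}d_{ij}-d_{jj})$. Then the identity matrix solves (1). It is the only solution if $q=2$ or $\lambda<\lambda_{\min}$.*

## 4 Examples

In this section, we show by exact calculation that our departures from the statements of [1] are necessary.

### 4.1 The Single-Representative Threshold for $q=\infty$

Take the points $-6,-5,0,5,6$ on the real line, with Euclidean distances. The row sums of $\boldsymbol D$ are $30,27,22,27,30$, so $\ell$ is the point $0$. For the points $5$ and $6$, the vectors $\boldsymbol\delta_i$ are

$$
(5,5,5,-5,-5)\qquad\text{and}\qquad(6,6,6,-4,-6),
$$

and those for $-5$ and $-6$ are their reversals. Hence $\lambda_{\max,\infty}=14$.

Every feasible matrix with one nonzero row has value at least $22+\lambda$. Assigning $-6,-5$ to $-5$ and $0,5,6$ to $5$ has value $7+2\lambda$, which is smaller for $\lambda<15$. So for $14\le\lambda<15$, no solution has a single representative. This contradicts [1, Theorem 1] for $q=\infty$.

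The discrepancy can grow with $N$. For $\eta>0$, let $\boldsymbol d_N=\boldsymbol 1$ and $\boldsymbol d_i=(N+\eta)\boldsymbol e_i$ for $i<N$. Then

$$
\ell=N,\qquad\lambda_{\max,\infty}=N-1+\eta/2,\qquad\Lambda_\infty=(N-1)^2 .
$$

The feasible matrix $(\boldsymbol 1\boldsymbol 1^\top-\boldsymbol I)/(N-1)$ has value $1+\lambda N/(N-1)$. This is less than $F(\boldsymbol e_N\boldsymbol 1^\top)=N+\lambda$ exactly when $\lambda<(N-1)^2$. Thus $\Lambda_\infty$ is the exact threshold for this family. Letting $\eta\to0$ shows that, for general dissimilarities, the factor $N-1$ in (5) cannot be reduced.

### 4.2 Endpoints and Diagonal Entries

*A tie at $\lambda_c$.* Take two one-point clusters with $d_{11}=d_{22}=0$ and $d_{12}=d_{21}=1$. For $q=\infty$ and $\lambda=\lambda_c=1$, the identity is optimal by Corollary 1 and has value $2$. The unclustered matrix $\boldsymbol e_1\boldsymbol 1^\top$ also has value $2$.

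*A tie at $\lambda_{\max,2}$.* Let $N=3$, $\boldsymbol v_1=(1,0,0)^\top$ and $\boldsymbol v_2=(0,1,1)^\top/\sqrt2$. Set $\boldsymbol d_i=\frac{2}{\sqrt3}\boldsymbol 1-\boldsymbol v_i$ for $i=1,2$, and $\boldsymbol d_3=\frac1{\sqrt3}\boldsymbol 1$. Then $\ell=3$ and $\|\boldsymbol\delta_i\|_2^2=\frac2{\sqrt3}\boldsymbol 1^\top\boldsymbol\delta_i$, so $\lambda_{\max,2}=1$. For $q=2$ and $\lambda=1$, the solution $\boldsymbol e_3\boldsymbol 1^\top$ has value $2\sqrt3$. So does the matrix with rows $(1,0,0)$, $(0,1,1)$, $(0,0,0)$.

*The diagonal in Remark 3.* Let $\boldsymbol D$ have rows $(0,0,3)$, $(0,0,3)$, $(3,3,2)$, with clusters $\{1,2\}$ and $\{3\}$. Then $\lambda_c=1<3=\lambda_c'$. For $q=\infty$ and $\lambda=2$, every clustered matrix has value at least $6$, while $\boldsymbol e_1\boldsymbol 1^\top$ has value $5$.
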